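# Optimizing 0/1 Loss for Perceptrons in Noise-Sensitive Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Lin proved that random coordinate descent minimizes the 0/1 loss of a perceptron in the limit. We construct update directions for which the failure probability after $T$ epochs is at most $N^{-T}$ on every training set of $N$ examples, provided that the sample weights have bounded ratio. Suppose that the examples are drawn independently from an arbitrary distribution in fixed dimension $m\ge2$, and that the best perceptron is expected to mislabel about $k$ of them. Then an epoch takes expected time $Nk^{m/2-1+\varepsilon}$, up to logarithmic factors. No margin, density, or noise model is assumed. The published exact algorithms have time bounds of order at least $k^m$. Among bounds that are nearly linear in $N$, our exponent of $k$ is optimal unless the worst-case bound $O(N^m)$ can be improved polynomially.**

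## I. Introduction

A perceptron [1] labels an input by the side of a hyperplane on which it falls. When some hyperplane makes no mistakes on the training set, linear programming finds one. Otherwise one would like a hyperplane with the fewest mistakes, that is, a minimizer of the 0/1 loss.

Li and Lin [2] approached this problem by random coordinate descent (RCD), which draws a direction in each epoch and minimizes the loss exactly along it. Their main theorem says that, with sufficiently random directions, the probability of holding a global minimizer tends to one. It gives no rate. Their accompanying one-step bound depends on the width of the optimal region, which can be arbitrarily small.

Geometric algorithms avoid this dependence, but they are expensive. For $N$ examples in dimension $m$, the general bound is $O(N^m)$. The bounds that adapt to the optimal number $k$ of mistakes are still of order at least $k^m$.

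We show that, on independent samples, the cost is governed by $k^{m/2}$. Our main result, Theorem 2, gives a variant of RCD that reaches an exact minimizer with high probability in expected time

$$N\,k^{m/2-1+\varepsilon}\,(\log N)^{O(1)},$$

uniformly over all distributions. The bound is nearly linear for separable data, and it grows with the noise up to $N^{m/2+\varepsilon}$. The algorithm need not know the noise level.

Two facts drive the result. First, the perceptrons whose loss is within $t$ of the optimum form few clusters, and two members of a cluster disagree on at most about $t^2$ examples. Second, such a cluster can be searched to accuracy $t$ with about $k^{m/2}$ candidates, at a cost of about $N/k$ each, whatever the value of $t$.

Section II reviews earlier work. Section III develops the algorithm and proves its convergence. Section IV compares the running time with upper and lower bounds, and Section V concludes.

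## II. Related Work

We use the notation of [2]. An example has an input $\mathbf x_i\in\mathbb R^{m+1}$ with zeroth coordinate $1$, a label $y_i\in\{-1,1\}$, and a sample weight $\varphi_i$. The loss is

$$E(\mathbf w)=\sum_{i=1}^N\varphi_i\,[\,y_i\langle\mathbf w,\mathbf x_i\rangle\le0\,].$$

We fix $m\ge2$ and assume $\varphi_i\in[1,B]$ for a constant $B$. Time is measured on a real RAM. Given a direction $\mathbf d$, RCD minimizes $E(\mathbf w+\alpha\mathbf d)$ over $\alpha\in\mathbb R$ by sorting, in $O(N\log N)$ time.

An exact minimizer can be found in $O(N^m)$ time by traversing a hyperplane arrangement [3], [4]. Munteanu, Omlor, and Phillips [5] showed that a polynomial improvement would carry over to affine degeneracy testing, for which none is conjectured to exist. Matoušek [6] and Chan [7] gave algorithms that are faster when the optimum makes few mistakes. Table I lists these bounds.

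TABLE I. EXACT MINIMIZATION WITH ABOUT $k$ MISTAKES (LOGARITHMIC FACTORS OMITTED)

| algorithm | data | time |
|---|---|---|
| RCD [2] | arbitrary | no bound in $N$ and $m$ |
| arrangement [3], [4] | arbitrary | $N^m$ |
| Matoušek [6] | arbitrary | $Nk^{m+1}$ |
| Chan [7], $m=2$ | arbitrary | $N+k^2$ |
| Chan [7], $m=3$ | arbitrary | $N+k^{11/4}N^{1/4}$ |
| Theorem 2 | i.i.d., any distribution | $Nk^{m/2-1+\varepsilon}$ |

Approximate minimization is cheaper. Aronov and Har-Peled [8] obtained relative approximations by solving linear programs on random subsets. Matheny and Phillips [9] reached additive error $\delta N$ in time about $N+\delta^{-m}$ by alternating geometric subdivision with subsampling. We use both devices.

Beier and Vöcking [10] used randomness in the input to pass from approximate to exact optimization. In learning theory, Caponnetto and Rakhlin [11] proved that the set of almost-minimizers of the empirical error shrinks in diameter over Donsker classes. We need a nonasymptotic statement at every scale. It rests on an inequality related to the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio, and Tan [12]. They bound the probability of a polytope's boundary. We bound this probability relative to that of the polytope, when the polytope is monotone.

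## III. Multiscale Random Coordinate Descent

Fix $\varepsilon\in(0,1)$ and put $\mu=m/2+\varepsilon$. Constants depend only on $m$, $B$, and $\varepsilon$, and $\tilde O$ hides powers of $\log N$. We assume that $N$ is large, since bounded $N$ can be handled by [3]. *With high probability* (w.h.p.) means with probability at least $1-N^{-A}$, where the constant $A$ can be made as large as desired.

A *sample at rate* $\pi$ contains each example independently with probability $\min\{1,\pi\}$. We repeatedly compare the number $X$ of sampled members of a set with its mean $\bar X$:

$$\bar X/2-O(\log N)\le X\le2\bar X+O(\log N).\tag{1}$$

By Chernoff's bound, (1) holds w.h.p. simultaneously over any fixed family of $N^{O(1)}$ sets. For $N$ or $2N$ i.i.d. draws, it holds w.h.p. simultaneously over any class of bounded VC dimension, by the relative Vapnik–Chervonenkis inequalities [13, Sec. 5].

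It is convenient to work with closed constraints. For $\gamma>0$, let $h_i=\{\mathbf w:y_i\langle\mathbf w,\mathbf x_i\rangle\ge\gamma\}$. A point *satisfies* example $i$ if it lies in $h_i$, and *violates* it otherwise. Let $V(\mathbf w)$ be the set of violated examples, and define

$$f(\mathbf w)=\sum_{i\in V(\mathbf w)}\varphi_i,\qquad \operatorname{dist}(\mathbf u,\mathbf v)=|V(\mathbf u)\triangle V(\mathbf v)|.$$

Two points *disagree* on the examples in this symmetric difference. We have $E\le f$, and for small $\gamma$ the minimum of $f$ on $\|\mathbf w\|_1=1$ equals $\min E$. It therefore suffices to minimize $f$ on that set.

The algorithm treats $\gamma$ as an infinitesimal. Every point it constructs has coordinates that are rational functions of $\gamma$ of bounded degree, so this costs a constant factor. For a given training set there are finitely many possible comparisons. The symbolic run thus coincides with the run for every sufficiently small real $\gamma$, and we analyze the latter.

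The set $\|\mathbf w\|_1=1$ has $2^{m+1}$ facets, each an $m$-simplex. Fix one facet $\Omega$, and let $\mathbf w^*$ minimize $f$ on $\Omega$, with value $f^*$. There are $O(N^m)$ distinct sets $V(\mathbf w)$ with $\mathbf w\in\Omega$. Suppose for now that we know a number $K\in[1,N]$ and a point $\mathbf c_0\in\Omega$ with at most $K$ violations. Put

$$s=N/K,\qquad \Gamma=sK^\mu=NK^{m/2-1+\varepsilon}.$$

The algorithm works in rounds. Each round has a radius $L$, with $2\le L=O(K)$, and an accuracy

$$t=\max\Big\{1,\sqrt{L/\log^9N}\Big\}.$$

### A. Evaluating the Loss near a Center

Fix a point $\mathbf c\in\Omega$, called the *center*. Simplices below are relatively open and may have any dimension. An example *crosses* a simplex if it is satisfied at some of its points and violated at others. Lists of examples may be padded with dummies that are always satisfied.

The first lemma is a weak form of the cutting and shallow cutting lemmas [14]–[16]. We include a proof that allows degenerate data.

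*Lemma 1:* Let $r$ be a sufficiently large integer constant. Given a list of $n$ examples, we can find each of the following in time $\tilde O(n)$, w.h.p., so that every simplex is crossed by at most $n/r$ examples of the list:

1) at most $r^{m+\varepsilon}$ simplices that partition $\Omega$;
2) at most $r^\mu$ simplices that cover all points disagreeing with $\mathbf c$ on at most $n/r^2$ examples of the list.

*Proof:* For 1), draw $O(r\log r)$ examples and triangulate the arrangement of their boundaries in $\Omega$, adding no vertices. This gives $O((r\log r)^m)$ simplices, none crossed by a drawn example. The epsilon-net theorem [14] gives the crossing bound with constant probability.

For 2), construct such a partition with $4q$ in place of $r$. Mark a simplex if at most $n/(2q)$ examples disagree with $\mathbf c$ somewhere on it. Every point with at most $n/(4q)$ disagreements lies in a marked simplex.

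Let $h_i'$ be $h_i$ if $\mathbf c\in h_i$, and the closure of its complement otherwise. Draw $q$ examples, and let $P$ be the intersection of $\Omega$ with their halfspaces $h_i'$. A given marked simplex lies in $P$ with probability at least $1/2$. By the upper bound theorem, $P$ has a triangulation on its own vertices with $O(q^{m/2})$ simplices.

By the epsilon-net theorem, with probability at least $3/4$ every vertex of $P$ lies outside only $O(n\log q/q)$ of the $h_i'$. We discard $P$ otherwise. If example $i$ crosses a simplex, then some vertex of that simplex lies outside $h_i'$. Each retained simplex is therefore crossed by $O(n\log q/q)$ examples.

There are $q^{O(1)}$ marked simplices, so $O(\log q)$ trials cover all of them with constant probability. Take $q$ to be a large constant times $r\log r$. Both constructions can be checked in $O(n)$ time, and we make up to $O(\log N)$ attempts. ∎

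For a set $Y$ of examples and $g\ge1$, we build a tree $\mathcal T(Y,g)$ in the manner of [15]. The root has list $Y$, padded to a power of $r$. A node whose list has length $n>g$ receives one child for each simplex of Lemma 1, part 2). The child's list consists of the crossing examples, padded to length $n/r$. The child also stores the examples of its parent's list that disagree with $\mathbf c$ throughout its simplex, and their total contribution to $f(\mathbf w)-f(\mathbf c)$. Simplices are always constructed in $\Omega$ and are not clipped to their parents.

Since $\mu>1$, the tree has $O((1+|Y|/g)^\mu)$ leaves and takes time $\tilde O(g(1+|Y|/g)^\mu)$ to build.

A query point repeatedly moves to the first child whose simplex contains it. If it gets stuck at an internal node with list length $n$, it has more than $n/r^2$ disagreements in that list. Scanning the last list reached therefore costs $O(g+\text{output})$. With $g=s$, we conclude:

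$$\text{after }\tilde O(\Gamma)\text{ preprocessing, the disagreements with }\mathbf c\text{ in }Y\text{ can be listed in time }\tilde O(s+\text{output}).\tag{2}$$

For large $L$, listing all disagreements is too slow a way to evaluate the loss. We instead continue the tree with the subsampling scheme of [9].

*Lemma 2:* After $\tilde O(\Gamma)$ preprocessing, for any given $\mathbf w$ with $\operatorname{dist}(\mathbf w,\mathbf c)\le L\log^2N$, we can estimate $f(\mathbf w)$ in time $\tilde O(s)$, with error at most $t$ w.h.p. If $L\le\log^9N$, the value is exact.

*Proof:* Build a tree on all the examples, stopping as soon as the list length $n$ is at most $s\log^{12}N$. There are three phases.

- While $n>r^2L\log^2N$, use Lemma 1, part 2).
- Then, while $n>t^2/\log^3N$, use part 1).
- Afterwards, use part 1) and subsample each child's list: divide it into blocks of $r$, keep a uniformly random member of each block, and multiply its weight by $r$.

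The query never gets stuck. Its estimate is $f(\mathbf c)$, plus the contributions stored along its path, plus the contribution of its leaf list. This takes time $\tilde O(s)$. If $L\le\log^9N$, only the first phase occurs, and the value is exact.

The second phase shrinks the lists by a polylogarithmic factor, so it multiplies the number of nodes by a polylogarithmic factor. A level of the third phase shrinks the lists by $r^2$ and multiplies the number of nodes by at most $r^{m+\varepsilon}\le(r^2)^\mu$. Thus a level with list length $n$ has $\tilde O((N/n)^\mu)$ nodes. Expanding it costs $\tilde O(n(N/n)^\mu)=\tilde O(\Gamma)$, because $n\ge s$.

Let $n_0\le t^2/\log^3N$ be the list length when the third phase begins. On the query's path, the $j$th subsampling has $n_0r^{-2j}$ blocks. Each block adds an error of conditional mean zero and magnitude at most $2Br^j$. The squares of these bounds sum to $O(n_0\log N)$. By Azuma's inequality, the total error exceeds $t$ with probability $e^{-\Omega(\log^2N)}$. ∎

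### B. Choosing Update Directions

A ball around $\mathbf c$ can contain of order $N^{\lfloor m/2\rfloor}$ different classifiers even when its radius is constant. To obtain a bound in $K$, we must avoid visiting most of them.

We use the principle behind Seidel's linear programming algorithm [17]. Let $Q$ be a convex polytope that meets $P=\bigcap_{i\in Y}h_i$, and let $\mathbf p\in Q\setminus P$. Then

$$Q\cap\partial h_i\text{ meets }P\text{ for some }i\in Y\cap V(\mathbf p).\tag{3}$$

To see this, walk from a point of $Q\cap P$ towards $\mathbf p$, and stop at the last point in $P$. Note also that $Q\cap\partial h_i$ has smaller dimension than $Q$ for every $i\in V(\mathbf p)$.

The next lemma combines the sampling of [8] with a reduction from linear programming to reporting, in the spirit of [18].

*Lemma 3:* Let $G$ be a set of examples and let $\lambda\ge1$. We can draw $O(\log^2N)$ subsets of $G$ so that w.h.p. the following holds for every polytope $Q\subseteq\Omega$ given by $O(\log N)$ constraints. A search in $Q$ either fails or returns a point of $Q$ that violates $O(\lambda\log N)$ examples of $G$. It does not fail if some point of $Q$ violates at most $\lambda$ of them. It uses $\tilde O(1)$ operations and $\tilde O(1)$ queries that list the violations of a point in one of the subsets, each with output $O(\log N)$.

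*Proof:* Let $H=\lceil\log_2N\rceil$. Draw a chain $\emptyset=G_0\subseteq G_1\subseteq\dots\subseteq G_H$, where $G_j$ is a sample of $G$ at rate $2^{j-H}/(2\lambda)$ for $j\ge1$. By (1), every point satisfying $G_{j-1}$ violates $O(\log N)$ examples of $G_j$. Likewise, every point satisfying $G_H$ violates $O(\lambda\log N)$ examples of $G$.

We find a point of $Q$ satisfying $G_j$, if one exists, by recursion. For $j=0$, find a vertex of $Q$ by enumeration. For $j\ge1$, first find $\mathbf p\in Q$ satisfying $G_{j-1}$, and fail if there is none. If $\mathbf p$ satisfies $G_j$, return it. Otherwise, recurse with the same $j$ on $Q\cap\partial h_i$ for each $i\in G_j\cap V(\mathbf p)$. This is correct by (3). Over all $j$, a polytope creates $O(\log^2N)$ subproblems of smaller dimension, so there are $\tilde O(1)$ calls.

A point with at most $\lambda$ violations in $G$ satisfies $G_H$ with probability at least $1/2$. With $O(\log N)$ independent chains, w.h.p. every such point satisfies the last set of some chain. The search tries all the chains. ∎

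The following lemma is the source of the dependence on $K$. It subdivides space using only the mistakes of the center. The correctly classified examples enter only when a trial point violates them.

*Lemma 4:* Suppose that $f(\mathbf c)\le f^*+BL$. In time $\tilde O(\Gamma)$, w.h.p., we can produce $\tilde O(K^\mu)$ candidates in $\Omega$, all within distance $L\log^2N$ of $\mathbf c$. If also $\operatorname{dist}(\mathbf c,\mathbf w^*)\le L$, then some candidate $\mathbf z$ satisfies

$$f(\mathbf z)\le f^*+Bt,\qquad\operatorname{dist}(\mathbf z,\mathbf w^*)\le(B+1)t,\tag{4}$$

and $f(\mathbf z)=f^*$ when $t=1$.

*Proof:* Let $G$ be the set of examples satisfied by $\mathbf c$, and let $S$ be a sample of all examples at rate $(\log^2N)/t$. Prepare Lemma 3 for $G$ with $\lambda=2L$. Prepare (2) for its subsets and for $S\cap G$.

Since $|V(\mathbf c)|\le f(\mathbf c)\le BK+BL=O(K)$, the tree $\mathcal T(V(\mathbf c),r^2L)$ has $O((K/L)^\mu)$ leaves. For each leaf, let $J$ be its list, and let $Q_0$ be the intersection of $\Omega$ with the closures of the simplices on its path. Starting with $Q=Q_0$ at depth $0$, do the following.

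1) Search $Q$ by Lemma 3. If the search fails, end this branch. Otherwise output the point $\mathbf p$ that it finds.
2) If the depth is less than $m$, recurse on $Q\cap\partial h_i$ for every $i\in S\cap(J\cup G)$ violated by $\mathbf p$.

*Cost.* We have $|J|=O(L)$, and $\mathbf p$ violates $O(L\log N)$ examples of $G$. By (1), each call has $\tilde O(L/t)$ children. They are found by (2) and by scanning the precomputed list $S\cap J$. The total number of calls is

$$\tilde O\big((K/L)^\mu(L/t)^m\big)=\tilde O\big((K/L)^\mu L^{m/2}\big)=\tilde O(K^\mu).$$

Each call costs $\tilde O(s)$, and those at depth less than $m$ cost $\tilde O(L/t)$ more. The total is $\tilde O(\Gamma)$.

*Distance.* Suppose that a candidate $\mathbf p$ violates $a=O(L\log N)$ examples of $G$ and satisfies $a'$ examples of $V(\mathbf c)$. Then $f^*\le f(\mathbf p)\le f(\mathbf c)+Ba-a'$, so $a'\le BL+Ba$. Hence $a+a'\le L\log^2N$.

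*Accuracy.* Let $P^*$ be the set of points of $\Omega$ that satisfy $S\setminus V(\mathbf w^*)$. By (1), every $\mathbf z\in P^*$ has $|V(\mathbf z)\setminus V(\mathbf w^*)|\le t$. Optimality of $\mathbf w^*$ then gives $|V(\mathbf w^*)\setminus V(\mathbf z)|\le Bt$, so $\mathbf z$ satisfies (4). When $t=1$, the sample contains all the examples and $f(\mathbf z)=f^*$.

It remains to show that a point of $P^*$ is output. Since $\operatorname{dist}(\mathbf c,\mathbf w^*)\le L$, the point $\mathbf w^*$ reaches a leaf, whose polytope $Q_0$ therefore meets $P^*$.

Consider a call for this leaf in which $Q$ meets $P^*$. Points of $P^*$ violate at most $L+t\le2L$ examples of $G$, so the search returns some $\mathbf p$. If $\mathbf p\notin P^*$, then (3) supplies $i\in S\setminus V(\mathbf w^*)$, violated by $\mathbf p$, such that $Q\cap\partial h_i$ meets $P^*$.

This $i$ belongs to $J\cup G$. Otherwise it was dropped from the lists at a simplex that contains $\mathbf w^*$ and that it does not cross. The closed halfspace $h_i$ would then contain the closure of that simplex, and hence $\mathbf p$.

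The recursion therefore follows $i$. At depth $m$, a nonempty $Q$ is a single point, so a point of $P^*$ has been output by then. ∎

Several centers may be active at once. We merge their candidates by bit sampling [19], which keeps the cost linear in the number of centers.

*Lemma 5:* Let $L>\log^9N$ and $\ell=L/\log^3N$. Any set of candidates from a set $W$ of centers can be *thinned* in time $\tilde O(|W|\Gamma)$, so that w.h.p. the survivors are pairwise more than $\ell$ apart, and each candidate is within $O(L/\log N)$ of a survivor.

*Proof:* Make $O(\log N)$ passes. In each pass, take a sample $Y$ at rate $1/(2\ell)$ and give its members random strings of $O(\log N)$ bits. The fingerprint of $\mathbf w$ is the exclusive-or of the strings in $Y\cap V(\mathbf w)$. Keep one candidate for each fingerprint.

By (1), a candidate disagrees with its center on $\tilde O(1)$ members of $Y$. Its fingerprint is thus obtained from the center's by (2), in time $\tilde O(s)$.

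Points within distance $\ell$ collide with probability at least $1/2$ in each pass, so w.h.p. they do not both survive. Also, w.h.p. every colliding pair is within distance $O(\ell\log N)$. Each candidate is linked to a survivor by $O(\log N)$ collisions, which gives distance $O(\ell\log^2N)$. ∎

Fig. 1 assembles these steps. The variant that runs it afresh in every epoch will be called *RCD-multiscale*.

> **Input:** a training set and its sample weights
>
> 1. In every facet $\Omega$, apply Lemma 3 to all the examples, with $Q=\Omega$ and $\lambda=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, answering queries by scanning.
> 2. Let $\kappa-1$ be the fewest violations found, and set $K=\min\{N,\kappa\log^2N\}$.
> 3. For each facet in which a point $\mathbf c_0$ with at most $K$ violations was found, set $W=\{\mathbf c_0\}$, let $L$ be the least power of two with $L\ge(B+1)K$, and repeat:
>    - Generate candidates from every center in $W$ (Lemma 4), and estimate their losses (Lemma 2).
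>    - If $L\le\log^9N$, record the best candidate and leave the facet.
>    - Keep the candidates whose estimates are within $(B+2)t$ of the smallest estimate.
>    - Thin them (Lemma 5), let $W$ be the survivors, and halve $L$.
> 4. **Return** the best recorded candidate as $\mathbf d$.
>
> Run the exact $O(N^m)$ algorithm in parallel, and use the first answer produced.

Fig. 1. Generating an update direction

### C. Counting Near-Minimizers

Each center costs $\tilde O(\Gamma)$, so it remains to count the centers. This is the only part of the argument in which the independence of the examples is essential.

An event in $\{-1,1\}^n$ is *increasing* if it is preserved when a coordinate changes from $-1$ to $1$. The next proof reveals a random subset of the coordinates and measures what is learned about the rest. This idea is borrowed from the satisfiability coding lemma [20].

*Lemma 6:* Let $\xi$ be uniform on $\{-1,1\}^n$. For $j=1,\dots,M$, let $S_j=\sum_ic_{ji}\xi_i$ have coefficients in $\{0\}\cup[1,2B]$, at least $a$ of which are nonzero. Let $\mathcal A$ be an increasing event on which $S_j\ge b_j$ for all $j$. If $\Lambda\ge\ln(M+n+2)$ and $\Pr[\mathcal A]\ge e^{-\Lambda}$, then

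$$\Pr[\,S_j<b_j+2\text{ for some }j\mid\mathcal A\,]=O\big(\Lambda^{3/2}/\sqrt a\big).$$

*Proof:* We may assume that $a/\Lambda^3$ exceeds a large constant. Call $j$ *tight* if $S_j<b_j+2$, and put $\sigma_j^2=\sum_ic_{ji}^2\ge a$. By Hoeffding's inequality, outside an event of probability at most $e^{-\Lambda}$ given $\mathcal A$,

$$S_j\ge-\sigma_j\sqrt{6\Lambda}\quad\text{for all }j.\tag{5}$$

Independently of $\xi$, hide each coordinate with probability $\tau=1/(6\Lambda)$. Let $R$ be the hidden set, and let $\omega$ consist of $R$ and the values outside $R$. Write

$$S_j'=\sum_{i\in R}c_{ji}\xi_i,\qquad v_j^2=\sum_{i\in R}c_{ji}^2,\qquad b_j'=b_j-\sum_{i\notin R}c_{ji}\xi_i.$$

Call $j$ *exposed* if $v_j^2\ge\tau a/2$ and $b_j'\ge-5v_j$. This depends only on $\omega$.

Fix $\xi$ satisfying (5), with a tight index $j$. Over the choice of $R$, the sum $S_j'$ has mean at least $-\sqrt\tau\sigma_j$ and variance at most $\tau\sigma_j^2$. The quantity $v_j^2$ has mean $\tau\sigma_j^2$ and variance at most $4B^2\tau\sigma_j^2$. By Chebyshev's inequality, with probability at least $1/2$ we have both $S_j'\ge-3\sqrt\tau\sigma_j$ and $v_j^2\ge\tau\sigma_j^2/2$. In that case

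$$b_j'>S_j'-2\ge-3\sqrt2\,v_j-2\ge-5v_j,$$

and $j$ is exposed. Up to a factor of two, it thus suffices to bound the probability, given $\mathcal A$, that some index is both tight and exposed.

Put $p_\omega=\Pr[\mathcal A\mid\omega]$. The values of $\omega$ with $p_\omega<e^{-2\Lambda}$ have total probability at most $e^{-\Lambda}$ given $\mathcal A$. Fix any other $\omega$, and let $\beta_i=\mathbb E[\xi_i\mid\mathcal A,\omega]$ for $i\in R$. Jensen's inequality gives

$$e^{\|\beta\|^2}\le\mathbb E\big[e^{\langle\beta,\xi\rangle}\mid\mathcal A,\omega\big]\le e^{\|\beta\|^2/2}/p_\omega,$$

so $\|\beta\|^2\le4\Lambda$.

Call $i\in R$ *pivotal* at $\xi\in\mathcal A$ if $\xi_i=1$ and flipping it leaves $\mathcal A$. Since $\mathcal A$ is increasing, $\beta_i$ is the conditional probability that $i$ is pivotal. The nonnegative variable $Z=\sum_{i\text{ pivotal}}\beta_i$ therefore satisfies

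$$\mathbb E[Z\mid\mathcal A,\omega]=\|\beta\|^2\le4\Lambda.\tag{6}$$

Let $j$ be exposed, and let $R_j=\{i\in R:c_{ji}\ne0\}$. On $\mathcal A$ we have $S_j'=\max\{S_j',-5v_j\}$, and the right side is an increasing function. By Harris's inequality, increasing functions of independent variables are nonnegatively correlated. Hence

$$\sum_{i\in R}c_{ji}\beta_i\ge\mathbb E\big[\max\{S_j',-5v_j\}\mid\omega\big]\ge v_j\Pr[S_j'\le-6v_j\mid\omega]\ge c\,v_j$$

for a constant $c>0$. The second step uses $\mathbb E[S_j'\mid\omega]=0$. The third uses the Berry–Esseen theorem, as $v_j/B$ is large. It follows that $\sum_{i\in R_j}\beta_i\ge\theta$, where $\theta$ is a positive constant times $\sqrt{a/\Lambda}$. Our assumption on $a$ gives $\theta\ge12\Lambda$.

By Hoeffding's inequality, the probability given $\mathcal A$ and $\omega$ that $\sum_{i\in R_j}\beta_i\xi_i<-6\Lambda$ for some $j$ is at most $Me^{-9\Lambda/2}/p_\omega\le e^{-\Lambda}$. Exclude this event. If an exposed $j$ is tight, every $i\in R_j$ with $\xi_i=1$ is pivotal, because flipping it lowers $S_j$ by at least $2$. Thus

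$$Z\ge\sum_{i\in R_j}\beta_i\frac{1+\xi_i}2\ge\frac{\theta-6\Lambda}2\ge\frac\theta4.$$

By (6), this has conditional probability at most $16\Lambda/\theta=O(\Lambda^{3/2}/\sqrt a)$. The excluded events contribute $O(e^{-\Lambda})$, and $e^{-\Lambda}\le1/n\le1/a$. ∎

We use Lemma 6 in the following form. If $t\ge1$ and $a\ge Ct^2\Lambda^3$ for a large constant $C$, then, whatever the value of $\Pr[\mathcal A]$,

$$\Pr[\mathcal A]\le2\Pr[\mathcal A\text{ and }S_j>b_j+2t\text{ for all }j]+2e^{-\Lambda}.\tag{7}$$

Indeed, suppose that $\Pr[\mathcal A]\ge2e^{-\Lambda}$. Raise all thresholds by $2$, and do so $q=\lfloor t\rfloor+1$ times, each time intersecting the event with the new constraints. The event remains increasing. By induction, each step removes at most a fraction $1/(2q)$ of its probability, which therefore stays at least $\Pr[\mathcal A]/2\ge e^{-\Lambda}$.

*Definition 1:* Let $\nu(t,\ell)$ be the largest number of points $\mathbf w\in\Omega$ that have $f(\mathbf w)\le f^*+t$ and are pairwise more than $\ell$ apart.

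*Theorem 1:* Let the triples $(\mathbf x_i,y_i,\varphi_i)$ be i.i.d. from any distribution. There is a constant $C'$ such that, for all $t\ge1$ and $\ell\ge C't^2\log^4N$,

$$\mathbb E\,\nu(t,\ell)=O(\log N).$$

*Proof:* We prove the bound uniformly for fixed $\gamma>0$. Fatou's lemma then gives it for infinitesimal $\gamma$.

Draw $N$ pairs of independent examples, and let a uniform sign $\xi_i$ select the training example from pair $i$. Given the pairs, choose a set $\mathcal U\subset\Omega$ with one point for each violation pattern on the $2N$ examples. Then $M=|\mathcal U|=O(N^m)$. Let $D$ count disagreements on all $2N$ examples, so that $D\ge\operatorname{dist}$. Put $\ell_0=C_0t^2\log^3N$ for a large constant $C_0$.

*Clusters.* We partition $\mathcal U$ by ball growing, as in [21]. Around an available point, take the least $j\ge0$ for which the $D$-ball of radius $(j+1)\ell_0$ has at most twice as many available points as the ball of radius $j\ell_0$. Then $j\le\log_2M$. Make the available points of the inner ball a cluster, postpone those of the shell, and continue until no point is available. The clusters obtained form one *class*, which contains at least half of the points. Repeat with the postponed points.

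This yields $O(\log N)$ classes, independently of $\xi$. Clusters have diameter at most $2\ell_0\log_2M\le\ell$, and clusters of one class are more than $\ell_0$ apart. It suffices to show that, in each class, the expected number of clusters containing a point of loss at most $f^*+t$ is $O(1)$.

For $\mathbf u$ in the class, let $\mathcal A_{\mathbf u}$ be the event that $f(\mathbf u)\le f^*+t$ and that $\mathbf u$ is the best point of its cluster, with ties broken in a fixed order. The number to be bounded is $\sum_{\mathbf u}[\mathcal A_{\mathbf u}]$.

*Monotonicity.* Let $I_{\mathbf u}$ be the set of pairs in which $\mathbf u$ violates exactly one example. Fix the signs outside $I_{\mathbf u}$, and orient the others so that $+1$ selects the example satisfied by $\mathbf u$. For any $\mathbf v\in\mathcal U$, the coefficient of such a sign in $2(f(\mathbf v)-f(\mathbf u))$ is

$$\varphi^+[\mathbf v\text{ violates the }+\text{ example}]+\varphi^-[\mathbf v\text{ satisfies the }-\text{ example}],$$

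where $\varphi^\pm$ are the two sample weights. It lies in $\{0\}\cup[1,2B]$. The event $\mathcal A_{\mathbf u}$ is defined by lower bounds on these differences, so it is increasing.

Let $a(\mathbf u,\mathbf v)$ count the nonzero coefficients. Put $\Lambda=(m+2)\ln N$ and $a_0=Ct^2\Lambda^3$. Let $\mathcal A_{\mathbf u}^+$ be the event that $\mathcal A_{\mathbf u}$ holds and that $f(\mathbf u)<f(\mathbf v)$ whenever $a(\mathbf u,\mathbf v)\ge a_0$. On $\mathcal A_{\mathbf u}$ we have $2(f(\mathbf v)-f(\mathbf u))\ge-2t$. Applying (7) and averaging over the fixed signs gives

$$\Pr_\xi[\mathcal A_{\mathbf u}]\le2\Pr_\xi[\mathcal A_{\mathbf u}^+]+2N^{-m-2}.\tag{8}$$

*Uniqueness.* We claim that w.h.p., over the pairs and the signs, at most one event $\mathcal A_{\mathbf u}^+$ occurs in the class. Assume (1) for the training set, for the $2N$ examples, and for the $N$ pairs. All sets used below are fixed Boolean combinations of halfspaces, so they range over classes of bounded VC dimension.

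Suppose that $\mathcal A_{\mathbf u}^+$ and $\mathcal A_{\mathbf v}^+$ both occur, with $\mathbf u\ne\mathbf v$. The two points lie in different clusters, so $D(\mathbf u,\mathbf v)>\ell_0$. Also $|f(\mathbf u)-f(\mathbf v)|\le t$. Let $p$ be the probability that a fresh example is violated by $\mathbf u$ but not by $\mathbf v$, and let $q$ be the reverse probability. By (1),

$$\ell_0\le4N(p+q)+O(\log N),\qquad Np\le4BNq+O(t+\log N).$$

The second inequality also holds with $p$ and $q$ exchanged. Hence $N\min\{p,q\}\ge c'\ell_0$, where $c'>0$ depends only on $B$.

Let $e$ be the probability that $\mathbf u$ violates a fresh example. A fresh pair counts towards $a(\mathbf u,\mathbf v)$ with probability at least $p(1-e)+qe\ge\min\{p,q\}$. For large $C_0$, (1) now gives $a(\mathbf u,\mathbf v)\ge a_0$, and likewise $a(\mathbf v,\mathbf u)\ge a_0$. Thus $f(\mathbf u)<f(\mathbf v)<f(\mathbf u)$, a contradiction that proves the claim.

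Sum (8) over the class and average over the pairs. The exceptional event contributes at most $O(N^m)$ times its probability. The result is at most $2+o(1)$. ∎

### D. Convergence of RCD-multiscale

*Theorem 2:* Fix $m\ge2$, $B\ge1$, and $\varepsilon\in(0,1)$.

1) For every training set with sample weights in $[1,B]$, and every initial vector, RCD-multiscale satisfies
$$\Pr\big[\mathbf w^{(T+1)}\text{ minimizes }E\big]\ge1-N^{-T}.$$
No epoch takes more than $O(N^m)$ time.

2) Let the examples be i.i.d. from any distribution, and put $k=1+N\inf_{\mathbf w}\Pr[y\langle\mathbf w,\mathbf x\rangle\le0]$. Then the expected time of an epoch is
$$\tilde O\big(Nk^{m/2-1+\varepsilon}\big),$$
with constants independent of the distribution.

*Proof:* Suppose first that all the high-probability conclusions of Lemmas 1–5 hold.

Let $k^*-1$ be the number of violations of a global minimizer. Comparing losses gives $k^*\le B\kappa$. In the facet of that minimizer, Step 1 finds a point with $O(k^*\log N)$ violations. This facet is therefore processed in Step 3, and $K=O(k^*\log^3N)$. Steps 1 and 2 take time $\tilde O(N)$.

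In each processed facet we maintain two properties. Every center has loss at most $f^*+BL$, and some center is within distance $L$ of $\mathbf w^*$. Both hold initially, since $|V(\mathbf c_0)|\le K$ and $|V(\mathbf w^*)|\le f^*\le f(\mathbf c_0)\le BK$.

Consider a round with $L>\log^9N$. Lemma 4 supplies a candidate $\mathbf z$ satisfying (4). Its estimate is at most $f^*+(B+1)t$, while all estimates are at least $f^*-t$. Hence $\mathbf z$ is kept, and every kept candidate has loss at most

$$f^*+(2B+4)t\le f^*+BL/2.$$

After thinning, some center is within $(B+1)t+O(L/\log N)\le L/2$ of $\mathbf w^*$. Both properties persist, and the new set of centers satisfies

$$|W|\le\nu\big((2B+4)t,\ L/\log^3N\big).\tag{9}$$

In the last round, $t=1$ and the losses are exact, so a minimizer in the facet is recorded. Consequently $\mathbf d$ minimizes $E$. A real value of $\gamma$ that preserves the signs of the $N$ rational functions $\langle\mathbf d,\mathbf x_i\rangle$ is found in $O(N)$ time from Cauchy's root bound.

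For large $\alpha$, the vector $\mathbf w+\alpha\mathbf d$ classifies correctly every example that $\mathbf d$ does. The line search therefore reaches a global minimizer, and later epochs cannot increase the loss.

Until a failure occurs, the centers have distinct violation sets, so there are $O(N^m)$ of them. Only $N^{O(1)}$ high-probability statements are invoked, and we can make their total failure probability at most $N^{-m}$. The epochs use independent randomness, and the parallel exact algorithm caps their time. This proves 1).

For 2), some fixed perceptron has error probability at most $k/N$. Thus w.h.p. $k^*=O(k+\log N)$, and so $K=\tilde O(k)$. A round then costs $\tilde O(Nk^{m/2-1+\varepsilon})$ per center.

The radius $L$ ranges over a fixed set of $O(\log N)$ powers of two. Since $L/\log^3N=t^2\log^6N$, Theorem 1 applies to the right side of (9). Summed over all radii and facets, these bounds have expectation $O(\log^2N)$. The failure events have probability $O(N^{-m})$ and cost $O(N^m)$ time, so they add $O(1)$ to the expectation. ∎

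## IV. Comparisons

### A. Comparisons with Worst-Case Algorithms

Theorem 2 gives nearly linear time in the plane, and time about $N\sqrt k$ in three dimensions. For $m=10$ and $k=\sqrt N$, it gives about $N^3$, whereas $k^m=N^5$.

When $k$ is very small, range searching brings the worst-case algorithms [6], [7] close to linear time. The same tool applies here. Put $b=\lfloor m/2\rfloor$. For $N\le U\le N^b$, a set of $N$ points in $\mathbb R^m$ can be preprocessed in time $O(U^{1+\varepsilon})$ so that the points in a query halfspace are listed in time $O(N^{1+\varepsilon}/U^{1/b}+\text{output})$ [16], [22].

*Theorem 3:* In the setting of Theorem 2, part 2), an epoch can also be implemented in expected time

$$O\Big(N^\varepsilon\big(N+(Nk^{m/2})^{b/(b+1)}+k^{m/2+1}\big)\Big).$$

*Proof:* Split the examples by their label and by whether the center satisfies them. Listing the disagreements with the center then takes four halfspace queries on the real input vectors. The infinitesimal occurs only in the queries.

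Use these structures in place of (2). Use them also in place of Lemma 2, computing each loss exactly from the $\tilde O(K)$ disagreements. A center then needs $\tilde O(1)$ structures and $\tilde O(K^\mu)$ queries, and costs

$$N^{O(\varepsilon)}\big(U+K^{m/2}N/U^{1/b}+K^{m/2+1}\big).$$

Take $U$ to be the point of $[N,N^b]$ nearest to $(NK^{m/2})^{b/(b+1)}$. Count the centers as in Theorem 2, and rescale $\varepsilon$. ∎

The time is thus $O(N^{1+\varepsilon})$ for $k\le N^{2/5}$ when $m=3$, and for $k\le N^{2/(mb)}$ when $m\ge4$.

### B. Comparisons with Lower Bounds

*Theorem 4:* Let $\alpha\ge1$ and $\beta\ge0$. Suppose that, for every distribution, an algorithm minimizes the unweighted loss on an i.i.d. sample with probability at least $0.9$ in expected time $O(N^\alpha k^\beta)$. Then the unweighted loss on an arbitrary set of $n$ examples can be minimized with probability at least $2/3$ in time $\tilde O(n^{2(\alpha+\beta)})$.

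*Proof:* Draw $N=\Theta(n^2\log n)$ examples uniformly from the given set, with replacement. There are $O(n^m)$ error patterns. By Hoeffding's inequality, w.h.p. each has an error rate on the sample within $1/(3n)$ of its rate on the given set. Distinct rates on the given set differ by at least $1/n$, so every minimizer for the sample is a minimizer for that set. Run the algorithm on the sample, and stop it at ten times its expected time bound. Since $k\le N+1$, the claim follows. ∎

For $m\ge3$, a bound $N^{1+o(1)}k^\beta$ with $\beta<m/2-1$ would therefore improve the worst-case exponent $m$. By the reduction of [5], it would also refute the affine degeneracy conjecture for randomized real-RAM algorithms.

## V. Conclusion

We have given a variant of RCD with a finite-time guarantee in place of convergence in the limit. On independent samples from any distribution, it finds an exact minimizer of the 0/1 loss in expected time $\tilde O(Nk^{m/2-1+\varepsilon})$. The exponent of $k$ is conditionally optimal among bounds nearly linear in $N$.

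The gain comes from data-dependent directions, and we claim no improvement for the uniform or Gaussian directions of [2]. The hidden factors grow quickly with $m$, so the result is a theoretical one. Extending it to sample weights of unbounded ratio, such as those produced by many rounds of boosting, remains open.
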